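# Length-Free Minimax Guarantees for Time Series Generated from Reference Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple latent variable model for time series uses the indices of $n$ reference trajectories as its latent states. It builds new series by switching between references that currently agree. We determine the worst-case accuracy of this model. If the data form a Markov chain on $K$ states, the expected Wasserstein distance between the generated law and the true law, for the time-averaged Hamming cost, is at most $CK/\sqrt n$, where $C$ is an absolute constant. The chain may have any length and a different transition matrix at every step, and it need not mix. The rate is minimax optimal for every length $T\ge2$. In this distance, a whole trajectory is therefore no harder to learn than one transition, up to a constant. We deduce reconstruction guarantees that vanish with $n$, uniformly in $T$, and show that no step-by-step coupling can give the result.

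## 1 Introduction

Electricity load curves, patient histories and financial records often come as a moderate number of long trajectories. Their dynamics change over time, and some regimes last for the whole record. A guarantee for a generative model of such data should improve with the number $n$ of trajectories and should not deteriorate with their length $T$. Ideally, it should require neither stationarity nor fast forgetting.

Hashimoto-Cullen et al. (2026) prove PAC-Bayesian reconstruction bounds for sequential variational autoencoders (VAEs) whose structural term is uniform in $T$. That term requires a strongly mixing encoder and does not decrease with $n$. To illustrate their assumptions, they propose a model whose latent variable points to a reference trajectory, from which the decoder copies the next value. They do not study how well this model approximates the law of the data.

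We answer this question for the basic form of the model, which switches only between references in the same state. There is a reason to expect poor accuracy. The model fits about $TK^2$ transition probabilities, each from at most $n$ observations, and without mixing no contraction damps the errors. We show that the errors nevertheless do not accumulate.

**Our contributions are as follows.**

- We prove a generation bound of order $K/\sqrt n$ for every time-inhomogeneous Markov chain on $K$ states, with a matching lower bound for all estimators. There is no logarithmic factor. There is also no dependence on the length, a mixing time or a smallest probability.
- We derive length-free reconstruction guarantees. They cover arbitrary Lipschitz autoencoders trained on the generated series, and real-valued series with a discrete predictive code.
- We show that couplings built one time step after another can have constant error until $n$ is of order $T$.

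**Outline.** Section 2 defines the model and reviews earlier work. Section 3 states and discusses the results, and Section 4 describes their limits. Proofs are in Appendix A.

## 2 Background and Related Works

We write $\mathcal L(\cdot)$ for a law and $\mathrm{TV}$ for total variation distance. Let $(\mathsf X,\mathrm d)$ be a Polish metric space of diameter at most one. For a probability vector $\omega=(\omega_1,\dots,\omega_T)$ and laws $P,Q$ on $\mathsf X^T$, let

$$
\mathsf W_\omega(P,Q)=\inf\ \mathbb E\sum_{t=1}^T\omega_t\,\mathrm d(X_t,X'_t),
$$

where the infimum is over couplings of $X\sim P$ and $X'\sim Q$. We write $\mathsf W$ when $\omega_t=1/T$. On a finite set we take $\mathrm d(a,b)=\mathbf 1\{a\ne b\}$, so that $\mathsf W$ is Ornstein's $\bar d$-distance.

**Reference-trajectory models.** Let $x^1_{1:T},\dots,x^n_{1:T}$ be independent draws from a law $P$ on $\{1,\dots,K\}^T$. Draw a latent index $z_1$ uniformly in $\{1,\dots,n\}$. For $t\ge2$, draw

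$$
z_t\ \text{ uniformly in }\ \{i:\ x^i_{t-1}=x^{z_{t-1}}_{t-1}\}. \tag{1}
$$

The decoder outputs $(x_1^{z_1},\dots,x_T^{z_T})$. We call the law of this output, given the references, the *stitched law* $\hat P_n$.

Let $N_t(a)$ count the references in state $a$ at time $t$. Let $N_t(a,b)$ count those in $a$ at time $t-1$ and in $b$ at time $t$. Then, with $0/0=0$,

$$
\hat P_n(x_{1:T})=\frac{N_1(x_1)}{n}\prod_{t=2}^T\frac{N_t(x_{t-1},x_t)}{N_{t-1}(x_{t-1})}. \tag{2}
$$

This is Algorithm 1 of Hashimoto-Cullen et al. (2026) with one-step windows, hard matching, a noiseless decoder and no pretrained forecaster. It is also the classical maximum likelihood estimator of an inhomogeneous chain (Anderson and Goodman, 1957; Aalen and Johansen, 1978). Related resampling schemes appear in the bootstrap (Paparoditis and Politis, 2002) and in reinforcement learning (Fonteneau et al., 2013).

**Guarantees for VAEs.** Chérief-Abdellatif et al. (2022) bound the reconstruction gap. Mbacke et al. (2023) add Wasserstein guarantees for generation, and Futami and Fujisawa (2025) treat discrete latent variables with learned decoders. These works do not exploit temporal structure. Hashimoto-Cullen et al. (2026) do so through a mixing assumption.

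**Estimation of dependent processes.** Estimation in $\bar d$ has mainly been studied for one long stationary path (Ornstein and Weiss, 1990; Talata, 2013). Minimax results such as those of Hao et al. (2018) concern a single transition matrix. Perturbation bounds such as those of Rudolf and Schweizer (2018) assume ergodicity. The adapted Wasserstein rates of Backhoff et al. (2022) depend on the horizon.

For (2), the chain rule gives $\mathbb E\,\mathrm{KL}(\hat P_n\|P)\le TK^2/n$. Pinsker's inequality and the transportation inequality of Marton (1996) then give, respectively,

$$
\mathbb E\,\mathsf W(\hat P_n,P)\le K\sqrt{\frac{T}{2n}}
\qquad\text{and}\qquad
\mathbb E\,\mathsf W(\hat P_n,P)\le\frac{K}{(1-\rho)\sqrt{2n}}. \tag{3}
$$

The second bound requires every transition matrix to have Dobrushin coefficient at most $\rho<1$. Our main result removes both $\sqrt T$ and $1/(1-\rho)$.

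## 3 Minimax Bounds on Generating Time Series

The main result uses one assumption.

**H1.** $P$ is the law of a Markov chain $X_{1:T}$ on $\{1,\dots,K\}$. Its initial law and its $T-1$ transition matrices are arbitrary.

**Theorem 1.** *There is an absolute constant $C$ such that, under H1, for all $n,T,K$ and every probability vector $\omega$,*

$$
\mathbb E\,\mathsf W_\omega(\hat P_n,P)\le\frac{CK}{\sqrt n}.
$$

*Proof.* See Appendices A.1 and A.2. ∎

**Proposition 2.** *There is an absolute constant $c>0$ such that, for all $n\ge1$ and $T,K\ge2$, every estimator $\tilde P_n$ satisfies*

$$
\sup_{P\text{ satisfying H1}}\mathbb E\,\mathsf W(\tilde P_n,P)\ge c\min\Big\{1,\frac K{\sqrt n}\Big\}.
$$

*Proof.* See Appendix A.3. ∎

The minimax risk is therefore of order $\min\{1,K/\sqrt n\}$ at every length, and a sampler with no tuning parameter attains it.

*Soft matching.* Suppose that (1) instead gives weight $e^{-\beta}$ to each non-matching reference. From state $a$, a mismatch has probability at most $ne^{-\beta}/N_{t-1}(a)$. The marginals of $\hat P_n$ are $N_t/n$, so the two samplers differ by at most $TKe^{-\beta}$ in total variation. Theorem 1 thus remains valid for $\beta\ge\log(T\sqrt n)$.

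**Training on stitched series.** Theorem 1 controls all Lipschitz losses at once.

**Corollary 3.** *Assume H1. Let $(f_\theta)$ be any family of functions that are $L$-Lipschitz for the time-averaged Hamming distance. Then*

$$
\mathbb E\sup_\theta\big|\mathbb E_Pf_\theta-\mathbb E_{\hat P_n}f_\theta\big|\le\frac{CLK}{\sqrt n}.
$$

*Proof.* The supremum is at most $L\,\mathsf W(\hat P_n,P)$. ∎

The ordinary empirical measure has no such property. For independent fair bits and $\log n=o(T)$, the distance to the sample has empirical mean zero and true mean close to $1/2$.

Corollary 3 applies to the VAEs of Hashimoto-Cullen et al. (2026). Consider their encoders with mixing coefficient $\rho$, sensitivity constant $C_0$ and local distances $\mathbf 1\{x_t\ne x'_t\}$, and losses $\ell_t(z_t,x_t)\in[0,M]$. By their Corollary 7, changing the encoder's input changes the expected time-averaged loss by at most $C_0M/(1-\rho)$ times the time-averaged Hamming distance. The reconstruction loss is therefore Lipschitz with $L=M+C_0M/(1-\rho)$.

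For Markov data, training on stitched series thus gives a reconstruction gap of order $LK/\sqrt n$, uniformly over these encoders and all decoders. Their Proposition 3 makes no Markov assumption on the data, but it fixes the decoder and has a term that does not vanish with $n$.

**Why step-by-step arguments fail.** Call a coupling of two chains *step-by-step* if, given the joint past, each chain makes its next move according to its own kernel. These are the couplings used in adapted Wasserstein distances.

**Proposition 4.** *Let $T$ be a multiple of $16$. There is a two-state chain $P$ such that, for $n\le T/16$, the smallest time-averaged Hamming cost of a step-by-step coupling of $P$ and $\hat P_n$ has expectation at least $1/64$.*

*Proof.* See Appendix A.4. ∎

The proof of Theorem 1 instead works from coarse to fine time scales, as in Lévy's midpoint construction. A sampling error at one scale matters only to the extent that the chain loses memory at that scale. The total loss of memory over all scales is bounded, even when the chain does not mix.

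Two difficulties remain. The error must be bounded linearly in the loss of memory, whereas Pinsker's inequality gives only a square root. Rare transitions also have large relative errors, which must be summed without losing a factor in $K$. Appendix A.2 deals with both.

**Application to real-valued series with a discrete code.** Let $\mathsf X$ be general again.

**H2.** There are known measurable maps $\psi_t$ defining codes $S_t=\psi_t(S_{t-1},X_t)\in\{1,\dots,K\}$, with $S_0$ constant. The law of $X_t$ given $X_{1:t-1}$ depends only on $t$ and $S_{t-1}$.

Under H2, the sampler (1) matches codes in place of observations. The decoder still copies $x_t^{z_t}$, and we again write $\hat P_n$ for its output law. Suppose that, for some $\gamma\in(0,1]$ and every law $\nu$ on $\mathsf X$, the empirical measure of $m$ draws satisfies $\mathbb E\,W_1(\nu_m,\nu)\le c_{\mathsf X}m^{-\gamma}$. This holds with $\gamma=1/2$ on $[0,1]$, and with $\gamma=1/d$ on a cube of dimension $d\ge3$ (Fournier and Guillin, 2015).

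**Corollary 5.** *Under H2,*

$$
\mathbb E\,\mathsf W(\hat P_n,P)\le\frac{2CK}{\sqrt n}+c_{\mathsf X}\Big(\frac{K^2}{n}\Big)^{\gamma}.
$$

*Moreover, there is an encoder $q(z_{1:T}\mid x_{1:T})$ whose average over $x_{1:T}\sim P$ is exactly the latent prior of the sampler, and whose reconstruction risk*

$$
\mathbb E_{X\sim P}\,\mathbb E_{q(\cdot\mid X)}\frac1T\sum_{t=1}^T\mathrm d(X_t,x_t^{z_t})
$$

*satisfies the same bound in expectation.*

*Proof.* See Appendix A.5. ∎

For scalar series, the rate is again $K/\sqrt n$. The encoder in Corollary 5 depends on $P$. The encoder that returns the nearest admissible latent path does not. It can be computed by dynamic programming, and its reconstruction risk is no larger.

## 4 Conclusion

Switching between agreeing reference trajectories is a minimax optimal way to generate a finite-state Markov time series. Its worst-case accuracy does not depend on the length, and it requires neither stationarity nor mixing.

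The results assume that the observations, or a known finite code of them, carry all the predictive information. They do not cover a misspecified or learned code, or guidance by a pretrained forecaster. The bounds are in expectation, and we have not determined the optimal dependence on a confidence level.

## A Proofs of Theoretical Results

Below, $C$ denotes absolute constants. We condition only on events of positive probability.

We first bound the error of $\hat P_n$ at three times. The Rao–Blackwell identity (4) is a standard use of sufficiency; see Grünewälder and Obermayer (2011) for the same principle in value estimation.

**Lemma 6.** *Assume H1 and fix $i\le j\le k$. Write $P(a,c,b)$ for the law of $(X_i,X_j,X_k)$, and similarly for its marginals and for $\hat P_n$. Almost surely $\hat P_n\ll P$. Whenever $P(a,c,b)>0$,*

$$
\mathbb E\big|\hat P_n(a,c,b)-P(a,c,b)\big|\le\frac{P(a,c,b)}{\sqrt n}\left(\frac1{\sqrt{P(a,c)}}+\frac1{\sqrt{P(c,b)}}\right).
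$$

*Proof.* Absolute continuity follows from (2). Let $N$ be the collection of all counts, and let $\bar P_n$ be the empirical measure of the references.

The likelihood depends only on $N$. Given $N$, the sample is therefore uniform among the

$$
\frac{n!}{\prod_aN_1(a)!}\prod_{t=2}^T\prod_a\frac{N_{t-1}(a)!}{\prod_bN_t(a,b)!}
$$

arrays with these counts. The number of such arrays with a prescribed first row is given by the same formula with that row removed. The ratio of the two numbers is (2). By exchangeability of the rows,

$$
\hat P_n=\mathbb E[\bar P_n\mid N]. \tag{4}
$$

Since both laws are Markov,

$$
|\hat P_n(a,c,b)-P(a,c,b)|\le|\hat P_n(a,c)-P(a,c)|\,P(b\mid c)+\hat P_n(a,c)\,|\hat P_n(b\mid c)-P(b\mid c)|,
$$

where the last term is zero if $N_j(c)=0$. By (4) and Jensen's inequality, the first term has mean at most $P(b\mid c)\sqrt{P(a,c)/n}$.

For the second term, condition on the vector $N_j(\cdot)$. Its two factors depend on the references up to time $j$ and from time $j$ onwards, respectively. They are independent given the states at time $j$, and their conditional laws depend only on $N_j(\cdot)$. They are thus independent given $N_j(\cdot)$.

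By (4), the first factor has conditional mean $P(a\mid c)N_j(c)/n$. By (4) and Jensen's inequality, the second has conditional mean at most $\sqrt{P(b\mid c)/N_j(c)}$. Since $\mathbb E\sqrt{N_j(c)}\le\sqrt{nP(c)}$, the second term has mean at most $P(a\mid c)\sqrt{P(c,b)/n}$. ∎

### A.1 Proof of Theorem 1

By continuity, assume that all $\omega_k>0$. Put $\vartheta_k=\omega_1+\dots+\omega_k$, and define a Markov process on the real line by

$$
Y_t=X_k\ \text{ on }[\vartheta_{k-1},\vartheta_k),\qquad Y_t=X_1\ \text{ for }t<0,\qquad Y_t=X_T\ \text{ for }t\ge1.
$$

The transport cost is now $\int_0^1\mathbf 1\{Y_t\ne Y_t'\}\,dt$. For $s\le u$, let $P_{s,u}$ be the law of $(Y_s,Y_u)$ and put

$$
w_{s,u}=P_{s,u}(Y_s,Y_u)^{-1/2}.
$$

A pair $(s,\lambda)$ describes the block $[s,v]$ with midpoint $u=s+\lambda$ and right end $v=s+2\lambda$. For $\alpha\in(0,1)$, let $l=u-\alpha\lambda$ and $r=u+\alpha\lambda$, and define

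$$
\phi_\alpha=\mathrm{TV}\big(\mathcal L(Y_l,Y_r\mid Y_s,Y_u,Y_v),\ \mathcal L(Y_l,Y_r\mid Y_s,Y_v)\big).
$$

This measures the influence of the midpoint at distance $\alpha\lambda$. Let $\mathcal R$ be the set of blocks with $\lambda\le1$ that meet $[0,1]$. They all lie in $[-2,3]$. The key estimate concerns $P$ alone, and is proved in Appendix A.2.

**Proposition 7.** *Under H1, for every $\alpha\in(0,1)$,*

$$
\iint_{\mathcal R}\mathbb E[w_{s,u}\,\phi_\alpha]\,\frac{ds\,d\lambda}{\lambda}\le CK\log(8/\alpha).
$$

The reversed chain also satisfies H1, so the same bound holds with $w_{u,v}$ in place of $w_{s,u}$. Reversal changes the convention at finitely many times, which does not affect the integral.

**Interpolating laws.** Let $\sigma,\sigma'$ be independent and uniform on $[0,1)$, independently of the data. Put $\lambda_j=2^{\sigma-j}$ and $G_j=\sigma'\lambda_0+\lambda_j\mathbb Z$. Define $Q_j$ by drawing $(Y_t)_{t\in G_j}$ from $\hat P_n$, and then completing the path from $P$ conditionally on these values.

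Once $\lambda_j<\min_k\omega_k$, we have $Q_j=\hat P_n$. The grid $G_0$ sees at most three of the variables $X_k$. Lemma 6 and the Cauchy–Schwarz inequality therefore give

$$
\mathbb E\,\mathsf W_\omega(Q_0,P)\le\mathbb E\,\mathrm{TV}(Q_0,P)\le K/\sqrt n. \tag{5}
$$

**One refinement.** Consider a block $[s,v]$ between consecutive points of $G_{j-1}$. Write $P^{ab}$ for the law of the path on this block given $(Y_s,Y_v)=(a,b)$, and $P^{acb}$ when $Y_u=c$ is also given. Let $\|\cdot\|$ be the Kantorovich–Rubinstein seminorm for the cost $\int_s^v\mathbf 1\{y_t\ne y'_t\}\,dt$.

The values on $G_{j-1}$ have the same law under $Q_{j-1}$ and $Q_j$. Given these values, the blocks are independent under both, because $P$ and $\hat P_n$ are Markov. Their conditional laws are $P^{ab}$ and $\sum_c\hat P_n(c\mid a,b)P^{acb}$, respectively. Hence $\mathsf W_\omega(Q_{j-1},Q_j)$ is at most the sum, over blocks meeting $[0,1]$, of

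$$
\sum_{a,b}\Big\|\sum_c\hat P_n(a,c,b)\,(P^{acb}-P^{ab})\Big\|.
$$

Since $\sum_cP(a,c,b)(P^{acb}-P^{ab})=0$, we may replace $\hat P_n$ by $\hat P_n-P$. By the triangle inequality and Lemma 6, the mean of this expression over the data is at most

$$
\frac1{\sqrt n}\,\mathbb E\Big[(w_{s,u}+w_{u,v})\,\big\|P^{Y_sY_uY_v}-P^{Y_sY_v}\big\|\Big]. \tag{6}
$$

**Coupling the two bridges.** We use a maximal coupling, in the sense of Goldstein (1979). Call two paths $h$-equivalent if they agree outside $(u-h,u+h)$. These relations give nested partitions of a finite set of paths. Match as much mass as possible within the finest classes, then within the next classes, and so on.

After each stage, every class has unmatched mass from at most one of the two laws. Thus, for every $h$, the probability of not being $h$-equivalent equals the total variation distance between the laws outside $(u-h,u+h)$. By the Markov property, this distance is $\phi_{h/\lambda}$. Integrating over the two sides of $u$ gives

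$$
\big\|P^{Y_sY_uY_v}-P^{Y_sY_v}\big\|\le2\lambda\int_0^1\phi_\alpha\,d\alpha. \tag{7}
$$

**Averaging over the grid.** The scales $\lambda_j$, $j\ge1$, have intensity $d\lambda/(\lambda\log2)$ on $(0,1)$. Given the scale, the left ends have intensity $ds/(2\lambda)$. Combining (5), (6) and (7),

$$
\mathbb E\,\mathsf W_\omega(\hat P_n,P)\le\frac K{\sqrt n}+\frac1{\sqrt n\,\log2}\int_0^1\iint_{\mathcal R}\mathbb E\big[(w_{s,u}+w_{u,v})\phi_\alpha\big]\frac{ds\,d\lambda}{\lambda}\,d\alpha.
$$

Proposition 7 and the integrability of $\log(8/\alpha)$ complete the proof. ∎

### A.2 Proof of Proposition 7

Let $H(p,q)=1-\sum\sqrt{pq}$ be the squared Hellinger distance. We use the standard inequalities

$$
\mathrm{TV}(p,q)^2\le2H(p,q),\qquad\big|\sqrt{p(E)}-\sqrt{q(E)}\big|\le\sqrt{2H(p,q)}. \tag{8}
$$

For two random variables, let $\tau$ and $\eta$ denote the distances $\mathrm{TV}$ and $H$ between their joint law and the product of their marginals. The first lemma is an elementary two-step bound that avoids a square root.

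**Lemma 8.** *If $(U_1,U_2,U_3)$ is a finite Markov chain, then*

$$
\tau(U_1,U_3)\le2\eta(U_1,U_2)+2\eta(U_2,U_3).
$$

*Proof.* Write $\delta_i^y=\mathcal L(U_i\mid U_2=y)-\mathcal L(U_i)$. Conditional independence gives

$$
\mathcal L(U_1,U_3)-\mathcal L(U_1)\otimes\mathcal L(U_3)=\sum_y\mathbb P(U_2=y)\,\delta_1^y\otimes\delta_3^y.
$$

With $d_i=\|\delta_i^{U_2}\|_1/2$, we obtain $\tau(U_1,U_3)\le2\mathbb E[d_1d_3]\le\mathbb Ed_1^2+\mathbb Ed_3^2$. Finally, (8) gives

$$
\mathbb Ed_i^2\le2\,\mathbb E\,H\big(\mathcal L(U_i\mid U_2),\mathcal L(U_i)\big)=2\eta(U_i,U_2).\qquad∎
$$

**Two potentials.** Let $\pi_t$ be the law of $Y_t$, and let $\mathcal F_t$ be the past up to time $t$. For $s\le u$, define

$$
\Xi_{s,u}=\sum_c\sqrt{\pi_u(c)\,\mathbb P(Y_u=c\mid Y_s)}\le1,\qquad
\Gamma_{s,u}=\sum_c\sqrt{\mathbb P(Y_u=c\mid Y_s)}\le\sqrt K.
$$

By concavity, both are supermartingales in $s$. For $F\in\{\Xi,\Gamma\}$ and $s\le t\le u$, put

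$$
D_F(s,t;u)=\mathbb E[F_{s,u}-F_{t,u}\mid\mathcal F_s]\ge0.
$$

Fix $s\le t\le u$ and work given $Y_s=a$. Write $P(c\mid a)=\mathbb P(Y_u=c\mid Y_s=a)$. When this is positive, set $\xi_{s,u}(a,c)=\sqrt{\pi_u(c)/P(c\mid a)}$, so that

$$
\Xi_{s,u}=\sum_cP(c\mid a)\,\xi_{s,u}(a,c).
$$

Consider three laws of $Y_t$:

$$
p=\mathcal L(Y_t\mid Y_s=a),\qquad q_c=\mathcal L(Y_t\mid Y_u=c),\qquad\mu_c=\mathcal L(Y_t\mid Y_s=a,Y_u=c).
$$

Put $h^+(a,c)=H(\mu_c,p)$, $h^-(a,c)=H(\mu_c,q_c)$ and $h=h^++h^-$. With $P(c\mid y)=\mathbb P(Y_u=c\mid Y_t=y)$, Bayes' formula reads

$$
\mu_c(y)=\frac{p(y)P(c\mid y)}{P(c\mid a)},\qquad q_c(y)=\frac{\pi_t(y)P(c\mid y)}{\pi_u(c)}.
$$

Substituting in the definition of $H$ gives three identities:

$$
\begin{aligned}
D_\Gamma(s,t;u)&=\sum_c\sqrt{P(c\mid a)}\;h^+(a,c),\\
D_\Xi(s,t;u)&=\sum_cP(c\mid a)\,\xi_{s,u}(a,c)\,h^+(a,c),\\
\Xi_{s,u}-\Xi_{s,t}&=\sum_cP(c\mid a)\,\xi_{s,u}(a,c)\,h^-(a,c).
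\end{aligned} \tag{9}
$$

In particular, $\Xi_{s,u}$ is nondecreasing in $u$. We write $\tau_s(r,t)$ and $\eta_s(r,t)$ for $\tau(Y_r,Y_t)$ and $\eta(Y_r,Y_t)$ computed given $Y_s$.

**Lemma 9.** *For $s\le r\le t\le u$, with the notation above,*

$$
\xi_{s,u}(a,c)\le4\,\Xi_{s,u}+20\,\xi_{s,u}(a,c)\,h(a,c), \tag{10}
$$

$$
\Xi_{s,u}\,\eta_s(r,t)\le4D_\Xi(s,r;t)+20D_\Xi(s,t;u)+20(\Xi_{s,u}-\Xi_{s,t}). \tag{11}
$$

*Proof.* Let $E_c$ be the set of $y$ with $p(y)>0$ and $\xi_{s,t}(a,y)\le\xi_{s,u}(a,c)/2$. On this set,

$$
q_c(y)=\mu_c(y)\,\frac{\xi_{s,t}(a,y)^2}{\xi_{s,u}(a,c)^2}\le\frac{\mu_c(y)}4.
$$

By (8), $\sqrt{\mu_c(E_c)}\le2\sqrt{2h^-}$, and then $\sqrt{p(E_c)}\le\sqrt{2h^+}+2\sqrt{2h^-}$. The Cauchy–Schwarz inequality gives

$$
p(E_c)\le10\,h(a,c). \tag{12}
$$

The mean of $\xi_{s,t}(a,\cdot)$ under $p$ is $\Xi_{s,t}\le\Xi_{s,u}$. If $\xi_{s,u}(a,c)>4\Xi_{s,u}$, Markov's inequality gives $p(E_c)\ge1/2$, so that $20h(a,c)\ge1$. This proves (10).

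Next, let $E$ be the set of $y$ with $p(y)>0$ and $\xi_{s,t}(a,y)\le\Xi_{s,u}/4$. The states $c$ with $\xi_{s,u}(a,c)\ge\Xi_{s,u}/2$ satisfy $E\subset E_c$. They contribute at least half of the sum $\Xi_{s,u}=\sum_cP(c\mid a)\xi_{s,u}(a,c)$. Multiply (12) by $P(c\mid a)\xi_{s,u}(a,c)$ and sum over these states. By (9),

$$
\Xi_{s,u}\,p(E)\le20D_\Xi(s,t;u)+20(\Xi_{s,u}-\Xi_{s,t}).
$$

Put $H_y=H\big(\mathcal L(Y_r\mid Y_s=a,Y_t=y),\mathcal L(Y_r\mid Y_s=a)\big)\le1$. Then

$$
\eta_s(r,t)=\sum_yp(y)H_y,\qquad D_\Xi(s,r;t)=\sum_yp(y)\,\xi_{s,t}(a,y)H_y.
$$

Splitting the first sum over $E$ and its complement proves (11). ∎

**Summing over scales.** Let $V_t=\pi_t(Y_t)^{-1/2}$ for $t\in[-2,3]$, and $V_t=0$ otherwise. Define

$$
\mathcal M_u=\sup_{h>0}\frac1h\int_{u-h}^uV_t\,dt.
$$

We have $\mathbb EV_t^2\le K$. The one-sided maximal inequality of Hardy and Littlewood (1930) states that $\int\mathcal M_u^2\,du\le4\int V_t^2\,dt$. Applying it path by path,

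$$
\int_{\mathbb R}\mathbb EV_t^2\,dt\le5K,\qquad\int_{\mathbb R}\mathbb E\mathcal M_u^2\,du\le20K. \tag{13}
$$

Also, for every $h>0$,

$$
\int_h^{2h}V_{u-\lambda}\,\frac{d\lambda}\lambda\le2\mathcal M_u. \tag{14}
$$

The next lemma uses the classical summation argument for bounded potentials (see Garsia, 1973).

**Lemma 10.** *Let $(F,R)$ be $(\Xi,1)$ or $(\Gamma,\sqrt K)$. Fix $u\in\mathbb R$ and $\delta\in(0,1)$. Let $(U_s)_{s<u}$ be a measurable, adapted, nonnegative process bounded by a random variable $U^*$. Then*

$$
\int_0^\infty\mathbb E\big[V_{u-\lambda}U_{u-\lambda}\,D_F(u-\lambda,u-\delta\lambda;u)\big]\frac{d\lambda}\lambda\le2R\,\lceil\log_2(1/\delta)\rceil\,\mathbb E[U^*\mathcal M_u].
$$

*Proof.* The supermartingale $t\mapsto F_{t,u}$ changes only at the times $\vartheta_k\le u$ with $1\le k<T$. Let $g_k\ge0$ be its expected decrease at $\vartheta_k$, given $X_{1:k}$. Since $0\le F\le R$,

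$$
\mathbb E\Big[\sum_{k\ge j}g_k\,\Big|\,X_{1:j}\Big]\le R.
$$

Moreover, $D_F(s,t;u)=\mathbb E[\sum_{s<\vartheta_k\le t}g_k\mid\mathcal F_s]$. By adaptedness and Fubini's theorem, the integral in the lemma equals $\mathbb E\sum_kg_kJ_k$, where

$$
J_k=\int_{u-\vartheta_k}^{(u-\vartheta_k)/\delta}V_{u-\lambda}U_{u-\lambda}\,\frac{d\lambda}\lambda
$$

is a function of $X_{1:k}$. With $J_k^*=\max_{j\le k}J_j$ and $J_0^*=0$,

$$
\mathbb E\sum_kg_kJ_k\le\mathbb E\sum_j(J_j^*-J_{j-1}^*)\sum_{k\ge j}g_k\le R\,\mathbb E\max_kJ_k.
$$

By (14), every $J_k$ is at most $2\lceil\log_2(1/\delta)\rceil U^*\mathcal M_u$. ∎

We now prove Proposition 7 in four steps. All double integrals are with respect to $ds\,d\lambda/\lambda$.

**Step 1: splitting the weight.** On $\mathcal R$, we have $w_{s,u}=V_sV_u\,\xi_{s,u}(Y_s,Y_u)$. Apply (10) with $t=(s+u)/2$. Since $\phi_\alpha\le1$,

$$
\mathbb E[w_{s,u}\phi_\alpha]\le20\,\mathbb E[w_{s,u}\,h(Y_s,Y_u)]+4\,\mathbb E[V_sV_u\,\Xi_{s,u}\,\phi_\alpha]. \tag{15}
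$$

By (9), $\mathbb E[w_{s,u}h^+(Y_s,Y_u)]=\mathbb E[V_sD_\Gamma(s,t;u)]$. Apply Lemma 10 with $U=1$ and $\delta=1/2$. The integral of this quantity over $-2\le s<u\le3$ is at most

$$
2\sqrt K\int_{-2}^3\mathbb E\mathcal M_u\,du\le20K,
$$

by (13). The reversal $t\mapsto1-t$ preserves this region and its measure, and exchanges $h^+$ with $h^-$. The first term of (15) therefore contributes at most $CK$. We bound the integral of the second term over the whole half-plane $s\in\mathbb R$, $\lambda>0$.

**Step 2: averaging over the midpoint.** Put $\varepsilon=\alpha/8$. The measure $d\lambda/\lambda$ is invariant under dilations. The integral is thus unchanged if we replace the half-length $\lambda$ by $\kappa\lambda$ and average over $\kappa\in[1-2\varepsilon,1-\varepsilon]$. Define

$$
t_i=s+\big(1+(i-4)\varepsilon\big)\lambda,\qquad0\le i\le6.
$$

The midpoint $u=s+\kappa\lambda$ is now uniform on $[t_2,t_3]$. Since $\alpha\kappa\lambda\ge6\varepsilon\lambda$, the times $l,r$ defining $\phi_\alpha$ satisfy $l\le t_0$ and $r\ge t_5$. Introduce the variable

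$$
A=\mathrm{TV}\big(\mathcal L(Y_{t_0},Y_{t_5}\mid Y_s,Y_{t_2},Y_{t_3}),\ \mathcal L(Y_{t_0},Y_{t_5}\mid Y_s)\big)\le1,
$$

which does not depend on $u$. We claim that

$$
\mathbb E[\phi_\alpha\mid Y_s,Y_u]\le2\,\mathbb E[A\mid Y_s,Y_u]. \tag{16}
$$

Write $\mathbb E_a$ for expectation given $Y_s=a$. Bayes' formula gives

$$
P(c\mid a)\,\mathbb E_a[\phi_\alpha\mid Y_u=c]=\tfrac12\,\mathbb E_a\big|\mathbb P(Y_u=c\mid Y_l,Y_r)-\mathbb P(Y_u=c\mid Y_s,Y_v)\big|.
$$

Both probabilities on the right are conditional expectations of $m=\mathbb P(Y_u=c\mid Y_{t_0},Y_{t_5})$. By the triangle and Jensen inequalities, the right side is at most $\mathbb E_a|m-P(c\mid a)|$. Applying Bayes' formula again,

$$
\mathbb E_a[\phi_\alpha\mid Y_u=c]\le2\,\mathrm{TV}\big(\mathcal L(Y_{t_0},Y_{t_5}\mid Y_s=a,Y_u=c),\ \mathcal L(Y_{t_0},Y_{t_5}\mid Y_s=a)\big).
$$

Given $(Y_s,Y_{t_2},Y_{t_3})$, the pair $(Y_{t_0},Y_{t_5})$ is independent of $Y_u$. Convexity of total variation now gives (16).

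Since $\Xi_{s,u}\le\Xi_{s,t_6}$, it remains to bound

$$
\iint\mathbb E\big[V_s\,\bar V\,\Xi_{s,t_6}\,A\big],\qquad\text{where }\ \bar V=\frac1{\varepsilon\lambda}\int_{t_2}^{t_3}V_u\,du. \tag{17}
$$

**Step 3: replacing $\bar V$ by a weight known at time $s$.** Put $x=t_4=s+\lambda$ and

$$
\Lambda_x(h)=\sup_{h'\ge h}\frac1{h'}\int_{x-2h'}^{x-h'}V_t\,dt.
$$

This function is nonincreasing in $h$ and bounded by $2\mathcal M_x$. The variable $\Lambda_x(\lambda)$ is $\mathcal F_s$-measurable. For $y\in[s,s+2\lambda]$ and $h'\ge\lambda$, we have $[x-2h',x-h']\subset[y-3h',y]$. Hence

$$
\Lambda_x(\lambda)\le3\mathcal M_y\qquad\text{for all }y\in[s,s+2\lambda]. \tag{18}
$$

Since $\bar V\le\Lambda_x(\varepsilon\lambda)$ and $\Xi_{s,t_6}A\le1$, the integrand of (17) is at most

$$
\mathbb E\big[V_s\big(\Lambda_x(\varepsilon\lambda)-\Lambda_x(\lambda)\big)\big]+\mathbb E\big[V_s\,\Lambda_x(\lambda)\,\Xi_{s,t_6}\,\mathbb E[A\mid Y_s]\big]. \tag{19}
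$$

For the first term, fix $x$ and put $k=\lceil\log_2(1/\varepsilon)\rceil$. Split $\lambda$ into dyadic ranges and use (14). The resulting sum telescopes:

$$
\int_0^\infty V_{x-\lambda}\big(\Lambda_x(\varepsilon\lambda)-\Lambda_x(\lambda)\big)\frac{d\lambda}\lambda
\le2\mathcal M_x\sum_{j\in\mathbb Z}\big(\Lambda_x(2^{j-k})-\Lambda_x(2^{j+1})\big)\le4(k+1)\mathcal M_x^2.
$$

By (13), the first term of (19) contributes at most $CK\log(1/\varepsilon)$.

**Step 4: the remaining term.** Given $(Y_s,Y_{t_2},Y_{t_3})$, the variables $Y_{t_0}$ and $Y_{t_5}$ are independent. Compare both laws in the definition of $A$ with $\mathcal L(Y_{t_0}\mid Y_s)\otimes\mathcal L(Y_{t_5}\mid Y_s)$. This gives

$$
\mathbb E[A\mid Y_s]\le\tau_s(t_0,t_2)+\tau_s(t_3,t_5)+\tau_s(t_0,t_5)\le4\sum_{i=0}^4\eta_s(t_i,t_{i+1}),
$$

where we used $\tau_s(t_0,t_5)\le\tau_s(t_0,t_2)$ and Lemma 8. By (11) and the monotonicity of $\Xi_{s,\cdot}$,

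$$
\Xi_{s,t_6}\,\mathbb E[A\mid Y_s]\le C\sum_{0\le i<j\le6}D_\Xi(s,t_i;t_j)+C\,(\Xi_{s,t_6}-\Xi_{s,t_0}). \tag{20}
$$

Fix $i<j$. The change of variables $(s,\lambda)\mapsto(y,\lambda')=(t_j,t_j-s)$ preserves the measure. In these variables, $t_i=y-\delta\lambda'$ for a constant $\delta\in[\varepsilon/2,1)$. For each $y$, apply Lemma 10 with $U_s=\Lambda_x(\lambda)$ and, by (18), $U^*=3\mathcal M_y$. Together with (13), this yields

$$
\iint\mathbb E\big[V_s\Lambda_x(\lambda)D_\Xi(s,t_i;t_j)\big]\le C\log(1/\varepsilon)\int\mathbb E\mathcal M_y^2\,dy\le CK\log(1/\varepsilon).
$$

For the last term of (20), fix $s$. The function $\Xi_{s,\cdot}$ is nondecreasing with values in $[0,1]$, so

$$
\int_0^\infty(\Xi_{s,t_6}-\Xi_{s,t_0})\frac{d\lambda}\lambda\le\log\frac{1+2\varepsilon}{1-4\varepsilon}\le1.
$$

By (18) with $y=s$, and then (13), this term contributes at most $C\int\mathbb E[V_s\mathcal M_s]\,ds\le CK$.

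Adding the contributions and recalling that $\varepsilon=\alpha/8$ proves Proposition 7. ∎

### A.3 Proof of Proposition 2

For a law $\nu$ on $\{1,\dots,K\}^2$, draw $(U,U')\sim\nu$. Let $P_\nu$ be the law of the path equal to $U$ up to time $\lfloor T/2\rfloor$ and to $U'$ afterwards. It satisfies H1. Each part occupies at least a third of the time, so

$$
\mathsf W(P_\nu,P_{\nu'})\ge\tfrac13\mathrm{TV}(\nu,\nu').
$$

Given $\tilde P_n$, let $\tilde\nu$ minimise $\mathsf W(\tilde P_n,P_{\tilde\nu})$. The triangle inequality gives $\mathrm{TV}(\tilde\nu,\nu)\le6\,\mathsf W(\tilde P_n,P_\nu)$.

The minimax total variation risk for a law on $m\ge2$ points, from $n$ draws, is at least $c\min\{1,\sqrt{m/n}\}$. This is a classical consequence of Assouad's lemma (see Devroye and Lugosi, 2001, Chapter 15). Take $m=K^2$. ∎

### A.4 Proof of Proposition 4

Let $X_t=\mathbf 1\{t\ge\zeta\}$, where $\zeta$ is uniform on $\{1,\dots,T\}$. The probability of jumping at time $r$ from state $0$ is $h_r=1/(T-r+1)$. The stitched chain $X'$ can jump only at the set $\mathcal J$ of observed jump times, and $|\mathcal J|\le n$.

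Consider a step-by-step coupling. Bound the probability that both chains stay at $0$ by the kernel of $X'$ at times in $\mathcal J$, and by the kernel of $X$ at other times. For $t\le T/2$, we have $h_r\le2/T$ for all $r\le t$, and therefore

$$
\mathbb P(X_t=X'_t=0)\le\hat P_n(X_t=0)\prod_{r\le t,\ r\notin\mathcal J}(1-h_r)\le\hat P_n(X_t=0)\Big(1-\frac tT+\frac{2n}T\Big).
$$

It follows that $\mathbb P(X_t\ne X'_t)\ge\hat P_n(X_t=0)(t-2n)/T$. For $T/4<t\le T/2$ and $n\le T/16$, the right side has expectation at least $1/16$. These times make up a quarter of the trajectory. ∎

### A.5 Proof of Corollary 5

Under $P$, the codes form a Markov chain with law $P^S$. Given the codes, the $X_t$ are independent with laws $\nu_t^{S_{t-1}S_t}$.

Under the sampler, the codes follow the stitched law $\hat P_n^S$ built from the reference codes. Given them, the outputs are independent with laws $\hat\nu_t^{S_{t-1}S_t}$. Here $\hat\nu_t^{ab}$ is the empirical law of the $N_t(a,b)$ reference values whose code moves from $a$ to $b$ at time $t$.

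Couple the code paths optimally. Where they agree at both $t-1$ and $t$, couple the observations optimally. Elsewhere the cost is at most one. Thus

$$
\mathsf W(\hat P_n,P)\le2\,\mathsf W(\hat P_n^S,P^S)+\frac1T\sum_t\sum_{a,b}\frac{N_t(a,b)}n\,W_1(\hat\nu_t^{ab},\nu_t^{ab}).
$$

Theorem 1 bounds the mean of the first term. Given all reference codes, the values in each nonempty cell $(t,a,b)$ are independent draws from $\nu_t^{ab}$. By concavity, the inner sum has conditional mean at most

$$
\frac{c_{\mathsf X}}n\sum_{a,b:\,N_t(a,b)>0}N_t(a,b)^{1-\gamma}\le c_{\mathsf X}\Big(\frac{K^2}n\Big)^\gamma.
$$

For the encoder, we use the correspondence between couplings and autoencoders of Tolstikhin et al. (2018). Draw $(X,X')$ from an optimal coupling of $P$ and $\hat P_n$. Then draw $z_{1:T}$ from the latent prior conditioned on decoding to $X'$. The marginal law of $z_{1:T}$ is the prior, and $q=\mathcal L(z_{1:T}\mid X)$ has reconstruction risk exactly $\mathsf W(\hat P_n,P)$. ∎
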